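\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithmic,algorithm}

\newcommand{\w}{\bm{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EL}{\mathbb{E}_{\mathcal{L}}}
\newcommand{\T}{\mathsf{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Tracking Bound for\\ Dynamic Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rizk, Vlaski and Sayed stated a mean-square bound for federated averaging with partial participation, unequal local workloads, and a minimizer that performs a random walk. We derive this bound, with explicit constants, from one elementary lemma. Each local run is compared with a path built from the same mini-batches, with all gradients frozen at the minimizer. The paths are translated so that their average endpoint is a prescribed target. The argument needs no estimate of client drift and no estimate of the gradient variance away from the minimizer. In one degenerate case, where all three noise parameters vanish but the agents disagree, the original statement is false. There we obtain the correct order of the error.
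\end{abstract}

\section{Introduction}
\noindent Suppose that $K$ agents cooperate through a server, and that at time $i$ agent $k$ holds $N_k$ samples $\bm{x}_{k,n,i}$. The local risks and the model to be tracked are
\begin{align}
P_{k,i}(w)&\triangleq\frac1{N_k}\sum_{n=1}^{N_k}Q_k(w;\bm{x}_{k,n,i}),\\
\w_i^o&\triangleq\operatorname*{argmin}_{w\in\mathbb{R}^M}\frac1K\sum_{k=1}^KP_{k,i}(w).
\end{align}
Theorem~1 of \cite{DFL} asserts that, for a sufficiently small step-size $\mu$, the iterates $\w_i$ of dynamic federated averaging obey
\begin{equation}\label{eq:claim}
\E\|\w_i^o-\w_i\|^2\le O(\gamma^i)+O(\mu)(\sigma_s^2+\epsilon^2)+O(\mu^{-1})\sigma_q^2,
\end{equation}
with $\gamma<1-\nu\mu+O(\mu^2)$. Here $\nu$ is the strong convexity constant, while $\sigma_s^2$, $\epsilon^2$ and $\sigma_q^2$ measure data variability, model variability, and the motion of $\w_i^o$.

We prove \eqref{eq:claim} under the assumptions of \cite{DFL}, using only the inequalities of Young and Jensen and the variance of a sample mean. The single exception is the case where $\sigma_s=\epsilon=\sigma_q=0$ and the local minimizers differ. Section~\ref{sec:ex} shows that \eqref{eq:claim} can fail in that case, and that the $O(\mu^2)$ term in our bound is necessary.

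\subsection{Related Works}
The proof of \eqref{eq:claim} is omitted in \cite{DFL}. Its authors later gave a detailed argument for a fixed minimizer and non-uniform sampling \cite{IS}. That argument has five lemmas, which treat the global gradient noise, a centralized recursion, the local gradient noise, the local recursions, and the incremental error. Other analyses of FedAvg \cite{McMahan} with partial participation combine a progress inequality with a separate bound on \emph{client drift}, the distance that a local iterate travels from the server model \cite{Scaffold,Nastya,ABC}. For full participation, \cite{Mangold} proves convergence to a stationary law and then estimates its bias and variance. These works treat static problems; see Table~\ref{tab:ref}.

The closest technique is due to Mishchenko, Khaled and Richt\'arik \cite{RR,FedRR}, and we borrow from them the comparison with a path of gradients frozen at the minimizer. Their path starts at the minimizer. It returns there because random reshuffling uses every sample of every agent in each pass. With sampled agents and independent mini-batches the path does not return, and our modification is to prescribe its end instead of its start. We also measure all past iterates against the latest minimizer. A related device is used for tracking function values in \cite{Cutler}.

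\begin{table*}[t]
\caption{Ingredients of several convergence proofs for federated averaging.}
\label{tab:ref}
\centering
\begin{tabular}{|c|c|c|l|}
\hline
\textbf{References}&\textbf{Participation}&\textbf{Problem}&\textbf{Main estimates}\\
\hline
\cite{IS}&partial&static&two noise bounds, two convergence lemmas, incremental error\\
\hline
\cite{Scaffold,Nastya,ABC}&partial&static&progress per round, sampling variance at the iterates, client drift\\
\hline
\cite{Mangold}&full&static&contraction to a stationary law, moments of that law\\
\hline
\cite{FedRR}&full, with reshuffling&static&distance to a path that starts at the minimizer\\
\hline
\emph{This work}&partial&random walk&distance to a path with a prescribed end\\
\hline
\end{tabular}
\end{table*}

\section{Algorithm Description}
\noindent Algorithm~\ref{alg:FL} is the method of \cite{DFL}. A participating agent $k$ takes $E_k$ steps of size $h_k\triangleq\mu/E_k$ on mini-batches of size $B_k$. All index sets are drawn uniformly, independently of one another and of the data. Iteration $i$ works on the data of time $i-1$, in agreement with the noise parameters of \cite{DFL}, which are evaluated at $\w_{i-1}^o$.

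\begin{algorithm}[h]
\caption{(Dynamic Federated Averaging \cite{DFL})}\label{alg:FL}
\begin{algorithmic}
\STATE Fix $\w_0=w_0\in\mathbb{R}^M$.
\FOR{$i=1,2,\ldots$}
\STATE Draw an $L$-element subset $\mathcal{L}$ of $\{1,\ldots,K\}$.
\FOR{$k\in\mathcal{L}$}
\STATE $\w_{k,0}=\w_{i-1}$
\FOR{$e=1,\ldots,E_k$}
\STATE Draw a $B_k$-element subset $\mathcal{B}_{k,e}$ of $\{1,\ldots,N_k\}$.
\STATE $\bm{g}_{k,e}(\cdot)=\frac1{B_k}\sum_{b\in\mathcal{B}_{k,e}}\nabla Q_k(\cdot\,;\bm{x}_{k,b,i-1})$
\STATE $\w_{k,e}=\w_{k,e-1}-h_k\,\bm{g}_{k,e}(\w_{k,e-1})$
\ENDFOR
\ENDFOR
\STATE $\w_i=\frac1L\sum_{k\in\mathcal{L}}\w_{k,E_k}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
\subsection{Modeling Conditions}
\noindent We keep the three assumptions of \cite{DFL}, except that the individual losses need not be convex.

\begin{assumption}\label{as:convex}
Every $P_{k,i}$ is $\nu$-strongly convex, and every $\nabla Q_k(\cdot\,;x)$ is $\delta$-Lipschitz. We write $\kappa\triangleq\delta/\nu\ge1$.\qed
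\end{assumption}

\begin{assumption}\label{as:walk}
The increment $\bm{q}_i=\w_i^o-\w_{i-1}^o$ is independent of each $\w_j^o$ with $j<i$, and satisfies $\E\bm{q}_i=0$ and $\E\|\bm{q}_i\|^2=\sigma_q^2$.\qed
\end{assumption}

\begin{assumption}\label{as:local}
The minimizer $\w_{k,i}^o$ of $P_{k,i}$ satisfies $\E\|\w_{k,i}^o-\w_i^o\|^2\le\sigma_{w,k}^2$ at all times.\qed
\end{assumption}

\noindent The sampling factors of \cite{DFL} are
\begin{equation}
\tau_{s,k}\triangleq\frac{N_k-B_k}{(N_k-1)B_kE_k},\qquad
\tau_\epsilon\triangleq\frac{K-L}{K-1},
\end{equation}
with $0/0$ read as $0$. Let $\bm{v}_{k,i}$ be the average over $n$ of $\|\nabla Q_k(\w_i^o;\bm{x}_{k,n,i})-\nabla P_{k,i}(\w_i^o)\|^2$, and put
\begin{align}
\sigma_s^2&\triangleq\sup_i\frac3{KL}\sum_{k=1}^K\tau_{s,k}\,\E\bm{v}_{k,i},\\
\zeta^2&\triangleq\sup_i\frac1K\sum_{k=1}^K\E\|\nabla P_{k,i}(\w_i^o)\|^2,\quad
\epsilon^2\triangleq\frac{2\tau_\epsilon^2\zeta^2}{L}.
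\end{align}
These $\sigma_s^2$ and $\epsilon^2$ are the parameters of \cite{DFL}, where they are treated as constant in time; the suprema make this precise. Assumption~\ref{as:local} serves only to give $\zeta^2\le\frac{\delta^2}K\sum_k\sigma_{w,k}^2<\infty$. We take $\sigma_s^2$ and $D\triangleq\E\|\w_0^o-w_0\|^2$ to be finite, as \eqref{eq:claim} presupposes.

\subsection{Error Recursion}
\noindent Consider one iteration with fixed data, minimizer $w^o$, fixed starting point $w$, and output $\w^+$. In this subsection we drop the time index, and only the index sets are random. Freeze the gradients at the minimizer, $\bm{a}_{k,e}\triangleq\bm{g}_{k,e}(w^o)$, and define
\begin{gather}
\bm{s}\triangleq\frac1L\sum_{k\in\mathcal{L}}\frac1{E_k}\sum_{e=1}^{E_k}\bm{a}_{k,e},\\
\bm{A}_k\triangleq\frac1{E_k}\sum_{e=1}^{E_k}\|\bm{a}_{k,e}\|^2,\qquad
\bm{A}\triangleq\frac1L\sum_{k\in\mathcal{L}}\bm{A}_k.
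\end{gather}
Then $\E\bm{s}=\frac1K\sum_k\nabla P_k(w^o)=0$, and $\|\bm{s}\|^2\le\bm{A}$ by Jensen's inequality. Given a target $p\in\mathbb{R}^M$, introduce the paths
\begin{equation}\label{eq:path}
\bm{z}_{k,0}=p+\mu\bm{s},\qquad
\bm{z}_{k,e}=\bm{z}_{k,e-1}-h_k\bm{a}_{k,e}.
\end{equation}
The translation by $\mu\bm{s}$ is chosen so that, for every outcome of the sampling,
\begin{equation}\label{eq:end}
\frac1L\sum_{k\in\mathcal{L}}\bm{z}_{k,E_k}=p.
\end{equation}
Since $\|h_k\sum_{e'\le e}\bm{a}_{k,e'}\|^2\le\mu^2\bm{A}_k$, we also have
\begin{equation}\label{eq:radius}
\|\bm{z}_{k,e}-w^o\|^2\le\bm{R}_k\triangleq3\big(\|p-w^o\|^2+\mu^2\bm{A}+\mu^2\bm{A}_k\big).
\end{equation}

\begin{lemma}\label{lem:round}
Let $0<\mu\le\nu/(4\delta^2)$ and $\gamma\triangleq\exp(-\nu\mu)$. For every $p\in\mathbb{R}^M$,
\begin{align}
\E\|\w^+-p\|^2\le{}&\gamma\big(\|w-p\|^2+\mu^2\E\|\bm{s}\|^2\big)\notag\\
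&+21\kappa^2\nu\mu\big(\|p-w^o\|^2+2\mu^2\E\bm{A}\big).\label{eq:round}
\end{align}
\end{lemma}

\begin{proof}
Write $\EL$ for the expectation given $\mathcal{L}$. Fix $k\in\mathcal{L}$, and let $h=h_k$ and $\bm{u}_e=\w_{k,e}-\bm{z}_{k,e}$. At step $e$, set
\begin{gather*}
\bm{y}=\w_{k,e-1}-w^o,\qquad \bm{r}=\bm{z}_{k,e-1}-w^o,\\
\bm{\Delta}=\bm{g}_{k,e}(\w_{k,e-1})-\bm{g}_{k,e}(w^o).
\end{gather*}
Then $\bm{u}_{e-1}=\bm{y}-\bm{r}$, $\bm{u}_e=\bm{u}_{e-1}-h\bm{\Delta}$, and $\|\bm{\Delta}\|\le\delta\|\bm{y}\|$. Young's inequality gives $2\bm{\Delta}^\T\bm{r}\le\frac\nu4\|\bm{y}\|^2+4\kappa^2\nu\|\bm{r}\|^2$, and the step-size condition gives $h\|\bm{\Delta}\|^2\le\frac\nu4\|\bm{y}\|^2$. Hence
\begin{align}
&\|\bm{u}_e\|^2-\|\bm{u}_{e-1}\|^2
=-2h\bm{\Delta}^\T\bm{y}+2h\bm{\Delta}^\T\bm{r}+h^2\|\bm{\Delta}\|^2\notag\\
&\qquad\le-2h\bm{\Delta}^\T\bm{y}+\tfrac12\nu h\|\bm{y}\|^2+4\kappa^2\nu h\|\bm{r}\|^2.\label{eq:step}
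\end{align}
Given $\mathcal{L}$, the batch $\mathcal{B}_{k,e}$ is independent of $\bm{y}$. Strong convexity therefore yields
\begin{align}
\EL\bm{\Delta}^\T\bm{y}&=\EL\big(\nabla P_k(w^o+\bm{y})-\nabla P_k(w^o)\big)^\T\bm{y}\notag\\
&\ge\nu\,\EL\|\bm{y}\|^2.\label{eq:mono}
\end{align}
Take $\EL$ in \eqref{eq:step} and insert \eqref{eq:mono}. Then use Young's inequality in the form $\frac32\|\bm{y}\|^2\ge\|\bm{y}-\bm{r}\|^2-3\|\bm{r}\|^2$, followed by \eqref{eq:radius} and $3+4\kappa^2\le7\kappa^2$:
\begin{equation}
\EL\|\bm{u}_e\|^2\le(1-\nu h)\,\EL\|\bm{u}_{e-1}\|^2+7\kappa^2\nu h\,\EL\bm{R}_k.
\end{equation}
Since $0\le1-\nu h\le\exp(-\nu h)$ and $hE_k=\mu$, after $E_k$ steps
\begin{align*}
\EL\|\w_{k,E_k}-\bm{z}_{k,E_k}\|^2\le{}&\gamma\,\EL\|w-p-\mu\bm{s}\|^2\\
&+7\kappa^2\nu\mu\,\EL\bm{R}_k.
\end{align*}
Average over $k\in\mathcal{L}$. By \eqref{eq:end} and Jensen's inequality, the resulting left side is at least $\EL\|\w^+-p\|^2$. Taking the expectation over $\mathcal{L}$ and using $\E\bm{s}=0$ gives \eqref{eq:round}.
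\end{proof}

\noindent The path \eqref{eq:path} depends, through $\bm{s}$, on batches that have not yet been drawn. This does no harm, because \eqref{eq:step} holds for every outcome and \eqref{eq:mono} does not involve the path. In return, the first-order sampling noise is moved to the start of the iteration, where it is orthogonal to the fixed vector $w-p$. Thus the agents can be combined by Jensen's inequality without losing the variance reduction that comes from averaging them.

The two moments in \eqref{eq:round} can be computed exactly. Take $N\ge2$ vectors with sum zero and mean squared norm $v$, and draw from them without replacement. Any two draws have the same expected inner product $c$, and drawing all $N$ shows that $c=-v/(N-1)$. The mean of $B$ draws therefore has the familiar variance $\frac{v+(B-1)c}{B}=\frac{N-B}{(N-1)B}v$. Now write $\bm{a}_{k,e}$ as $\nabla P_k(w^o)$ plus a remainder. Given $\mathcal{L}$, the remainders are independent and centered, with variances $E_k\tau_{s,k}v_k$. Applying the same formula to the choice of agents, we get
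\begin{align}
\E\|\bm{s}\|^2&=\frac1{KL}\sum_{k=1}^K\big(\tau_{s,k}v_k+\tau_\epsilon\|\nabla P_k(w^o)\|^2\big),\label{eq:m1}\\
\E\bm{A}&=\frac1K\sum_{k=1}^K\big(E_k\tau_{s,k}v_k+\|\nabla P_k(w^o)\|^2\big).\label{eq:m2}
\end{align}
Averaged over the data, \eqref{eq:m1} and \eqref{eq:m2} are at most
\begin{equation}\label{eq:sG}
\sigma^2\triangleq\frac{\sigma_s^2}3+\frac{\tau_\epsilon\zeta^2}L
\quad\text{and}\quad
G^2\triangleq\frac{LE_{\max}\sigma_s^2}3+\zeta^2,
\end{equation}
respectively, where $E_{\max}\triangleq\max_kE_k$.

\subsection{Main Theorem}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:convex}--\ref{as:local} hold and let $0<\mu\le\nu/(4\delta^2)$. Then, for every $i\ge0$,
\begin{align}
\E\|\w_i^o-\w_i\|^2\le{}&\gamma^iD+\frac{\mu\sigma^2}\nu+53\kappa^2\mu^2G^2\notag\\
&+\frac{34\kappa^2\sigma_q^2}{\nu\mu},\label{eq:main}
\end{align}
where $\gamma=\exp(-\nu\mu)<1-\nu\mu+\frac12\nu^2\mu^2<1$. Unless $\sigma_s=\epsilon=\sigma_q=0<\zeta$, it follows that \eqref{eq:claim} holds for all sufficiently small $\mu$. The constants in $O(\mu)$ and $O(\mu^{-1})$ depend only on $\nu,\delta,K,L$ and $E_{\max}$.
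\end{theorem}

\begin{proof}
Fix $i$, and put $t=\nu\mu\le\frac14$ and $V_j=\E\|\w_j-\w_i^o\|^2$. By Assumption~\ref{as:walk}, each increment is orthogonal in mean square to $w_0$ and to all earlier minimizers, and hence to all earlier increments. So, for $j\le i$,
\begin{equation}\label{eq:walk}
V_0=D+i\sigma_q^2,\qquad\E\|\w_i^o-\w_j^o\|^2=(i-j)\sigma_q^2.
\end{equation}
For $j<i$, condition on $\w_j$ and on the data of all times, and apply Lemma~\ref{lem:round} to iteration $j+1$ with $p=\w_i^o$. Taking expectations,
\begin{equation*}
V_{j+1}\le\gamma V_j+\gamma\mu^2\sigma^2+21\kappa^2t\big((i-j)\sigma_q^2+2\mu^2G^2\big).
\end{equation*}
Iterating, and using $\sum_{m\ge1}m\gamma^{m-1}=(1-\gamma)^{-2}$,
\begin{align*}
V_i\le{}&\gamma^i(D+i\sigma_q^2)+\frac{\gamma\mu^2\sigma^2}{1-\gamma}\\
&+21\kappa^2t\left(\frac{\sigma_q^2}{(1-\gamma)^2}+\frac{2\mu^2G^2}{1-\gamma}\right).
\end{align*}
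This gives \eqref{eq:main}, because $i\gamma^i\le\frac1t$, $\frac\gamma{1-\gamma}\le\frac1t$ and $\frac1{1-\gamma}\le1+\frac1t\le\frac5{4t}$.

To obtain \eqref{eq:claim}, take $\mu$ so small that also
\begin{equation}\label{eq:small}
\mu\le1,\qquad\mu\zeta^2\le\sigma_s^2+\epsilon^2+\sigma_q^2.
\end{equation}
This is possible outside the excluded case. Substitute \eqref{eq:sG} into \eqref{eq:main}. The terms in $\sigma_s^2$ are $O(\mu)\sigma_s^2$. The quantity $\tau_\epsilon\zeta^2/L$ equals $\epsilon^2/(2\tau_\epsilon)$ if $L<K$, and is zero otherwise. Finally, $\mu^2\zeta^2\le\mu(\sigma_s^2+\epsilon^2)+\mu^{-1}\sigma_q^2$ by \eqref{eq:small}.
\end{proof}

\noindent When $L<K$, the second condition in \eqref{eq:small} holds as soon as $\mu\le2\tau_\epsilon^2/L$, whatever the data. The random walk enters only through \eqref{eq:walk}, so its increments may be correlated with earlier data, as Assumption~\ref{as:walk} permits. If iteration $i$ uses the data of time $i$ instead of $i-1$, the factor $i-j$ in the recursion drops to $i-j-1$, and the theorem is unchanged.

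Convexity of the losses, which \cite{DFL} also assumes, improves the constants. A convex function $f$ with $\delta$-Lipschitz gradient satisfies $\|\nabla f(a)-\nabla f(b)\|^2\le\delta(\nabla f(a)-\nabla f(b))^\T(a-b)$ \cite[Thm.~2.1.5]{Nesterov}. For $\mu\le1/(4\delta)$ this gives
\begin{align*}
2\bm{\Delta}^\T\bm{r}+h\|\bm{\Delta}\|^2&\le\tfrac1{2\delta}\|\bm{\Delta}\|^2+4\delta\|\bm{r}\|^2\\
&\le\tfrac12\bm{\Delta}^\T\bm{y}+4\kappa\nu\|\bm{r}\|^2.
\end{align*}
Using this in \eqref{eq:step} proves \eqref{eq:round} and \eqref{eq:main} for all $\mu\le1/(4\delta)$, with $\kappa$ in place of $\kappa^2$.

\section{Analysis of Examples}\label{sec:ex}
\noindent Two scalar examples, which are not needed for the proof, show that the steady-state terms in \eqref{eq:main} have the right order in $\mu$. Both use full batches and the losses $\frac12(w-\w_i^o-c_k)^2$ with $\sum_kc_k=0$. Thus $\nu=\delta=1$ and $\sigma_s=0$.

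\subsection{Sampling Noise and Tracking}
Let every $E_k=1$, and let the increments $\bm{q}_i$ be independent. The error $\widetilde{\w}_i=\w_i^o-\w_i$ satisfies
\begin{equation*}
\widetilde{\w}_i=(1-\mu)\widetilde{\w}_{i-1}-\frac\mu L\sum_{k\in\mathcal{L}}c_k+\bm{q}_i,
\end{equation*}
so its mean square tends to $(\mu\sigma^2+\mu^{-1}\sigma_q^2)/(2-\mu)$. The term $\mu\sigma^2/\nu$ in \eqref{eq:main} is therefore sharp up to a factor of two. For $L<K$ we have $\sigma^2=\epsilon^2/(2\tau_\epsilon)$ here, so the constant that multiplies $\epsilon^2$ in \eqref{eq:claim} must depend on $\tau_\epsilon$.

\subsection{The Degenerate Case}
Let $K=L=2$, $c_1=1$, $c_2=-1$, $E_1=1$, $E_2=2$, and $\w_i^o=0$ for all $i$. Every assumption of \cite{DFL} holds, with $\sigma_s=\epsilon=\sigma_q=0$ and $\zeta=1$. Hence \eqref{eq:claim} would force $w_i\to0$. However,
\begin{align*}
w_i&=\tfrac12\Big[(1-\mu)(w_{i-1}-1)+\big(1-\tfrac\mu2\big)^2(w_{i-1}+1)\Big]\\
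&=\big(1-\mu+\tfrac{\mu^2}8\big)w_{i-1}+\tfrac{\mu^2}8,
\end{align*}
and so $w_i\to\mu/(8-\mu)\neq0$ for every $\mu\in(0,1]$. The exclusion in Theorem~\ref{thm:main} is therefore necessary, and the limiting squared error has the order $\mu^2\zeta^2$ given by \eqref{eq:main}. This is an instance of the known bias of local gradient steps \cite{FixedPoint,Mangold}.

\section{Conclusion}
The tracking bound of \cite{DFL} follows from a single inequality for one round of the algorithm. Frozen gradients account for the local steps, the translation by $\mu\bm{s}$ accounts for both levels of sampling, and the free choice of target accounts for the random walk. The resulting estimate is explicit, and it remains valid in the degenerate case where the original statement needs an additional $O(\mu^2)$ term.

\end{document}
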